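# Tight Iteration Bounds for the Bilinear Algorithm over the Efficient Set under Deterministic Combinatorial Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilinear algorithm of Jorge (2005) maximizes a linear function over the efficient set of a multiple objective linear program by repeatedly selecting an efficient face that improves the current level. Its published iteration bound is exponential, although very few iterations were observed in practice. We determine the best worst-case number of iterations attainable by deterministic combinatorial selection rules. These rules know the multiple objective program completely, but see the objective function and the level only through sign tests, such as the signs of maximal subdeterminants. For problems with $n$ variables the answer is $\Theta(n^2/\log n)$. The lower bound holds with two criteria, a bounded feasible set and a prescribed initial solution, even if the rule has unlimited time and memory. The upper bound is attained by a fixed priority list of faces, whose existence is proved nonconstructively. If the objective is a linear combination of $k$ criteria, with $k$ between a suitable constant and $n$, the answer is $\Theta(kn/\log k)$.

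**Key words.** bilinear programming, combinatorial rules, lower bounds, multiple objective linear programming, optimization over efficient sets.

## 1. Introduction

Let $X=\{x\in R^n : Ax=b,\ x\ge 0\}$, where $A$ has full row rank, and let $C$ be a $k\times n$ matrix. We write $P$ for the multiple objective linear program $\mathrm{VMAX}\{Cx : x\in X\}$. A point $x'\in X$ dominates $x\in X$ if $Cx'\ge Cx$ and $Cx'\ne Cx$. The undominated points form the efficient set $E^P$, which we assume nonempty. Given $v\in R^n$, problem $Q$ is

$$\max\{v^Tx : x\in E^P\}.$$

The study of $Q$ goes back to Philip (1972), and the problem is NP-hard (see, for instance, Kuno (2010)). The algorithm *EFC* of Jorge (2005) confines this difficulty to a disjoint bilinear program, which either supplies an improving efficient face or proves optimality. Jorge bounded the number of iterations by one plus the number of efficient extreme points. His experiments needed fewer than eight iterations on average, and he left open whether such low counts are intrinsic to the method. We know of no later worst-case analysis.

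The bilinear program usually has many optimal solutions, so the count depends on the rule that selects among them. A rule with unlimited time and full access to $v$ could solve $Q$ itself, and a lower bound must therefore restrict the rule in some way. We follow the theory of the simplex method, where combinatorial pivot rules see only signs of subdeterminants (Allamigeon et al. (2014); see Disser et al. (2025) for lower bounds under other restrictions on information).

In this paper we settle the question for deterministic combinatorial rules. Suppose that $v$ ranges over a subspace of dimension $p$.

1. Every problem $P$ has a priority list of faces with which *EFC* takes $O(pn/\log(p+1))$ iterations, for all such $v$ and all initial solutions. We do not claim that the list can be computed or searched efficiently.
2. For $p$ between a constant and $n$, there are a bicriteria problem, a subspace and an initial solution for which every deterministic combinatorial rule needs $\Omega(pn/\log p)$ iterations on some $v$ in the subspace.

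The second statement is the main result. With $p=n$, the two statements show that the exponential bound can be lowered to order $n^2/\log n$, and no further within this class of rules.

Several ingredients have precedents. The upper bound combines the theory of records (Rényi (1962)) with a union bound over an arrangement, as Har-Peled and Raichel (2015) did in the plane. Ordinal queries about an unknown linear function are studied by Cohen-Addad et al. (2025) and by Alon et al. (2026). The latter obtain a lower bound by hiding many independent one-dimensional searches in one linear function, and we use that idea too. In both papers an answer concerns a single pair of points. Here one answer compares the incumbent with every extreme point, so we must also keep it from advancing all the searches at once. Our polytope is built on a Klee and Minty (1972) cube whose vertices all survive a planar projection (see Murty (1980) and Gärtner et al. (2013)). It uses complementarity penalties of the kind familiar in bilevel programming since Jeroslow (1985).

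Section 2 recalls the algorithm and defines the rules. Section 3 proves the two combinatorial facts behind the bounds. Section 4 constructs the bicriteria problem, Section 5 derives the iteration bounds, and Section 6 concludes. Logarithms are to base 2.

## 2. Definitions and Preliminaries

### 2.1. THE BILINEAR ALGORITHM

For $J\subseteq\{1,\dots,n\}$, let $F(J)=\{x\in X : x_j=0 \text{ for all } j\in J\}$. Every nonempty face of $X$ has this form. A face is efficient if it is contained in $E^P$. With $e$ denoting a vector of ones, consider the program $T(\alpha)$:

$$\begin{aligned}\min\ & s^Tx\\ \text{s.t. }& \lambda^TC+u^TA+s^T=0,\quad s\ge0,\quad \lambda\ge e,\\ & Ax=by,\quad v^Tx-\alpha y\ge 1,\quad x\ge 0,\quad y\ge1.\end{aligned}$$

Call $J$ *admissible* if it is the support of $s$ in a solution of the first line of constraints. Call it *available at level* $\alpha$ if it is the support of $s$ in a feasible solution of $T(\alpha)$ with value zero. The following facts are contained in Theorem 2.3, the remark after it, and Proposition 3.1 of Jorge (2005).

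PROPOSITION 2.1. *If $J$ is admissible, then all points of $F(J)$ maximize $\lambda^TCx$ over $X$ for a common $\lambda>0$, and hence are efficient. Every nonempty efficient face lies in $F(J)$ for some admissible $J$. An admissible $J$ is available at level $\alpha$ if, and only if, $v^Tx>\alpha$ for some $x\in F(J)$.*

Algorithm *EFC* starts from an efficient point $\hat x^0$. Iteration $i=0,1,\dots$ solves $T(\alpha^i)$ with $\alpha^i=v^T\hat x^i$. If no set is available, then $\hat x^i$ is optimal and the algorithm stops. Otherwise an available set $J^i$ is selected and $v^Tx$ is maximized over $F(J^i)$. This either shows that $Q$ is unbounded or gives an optimal extreme point $\hat x^{i+1}$ of that face.

### 2.2. COMBINATORIAL RULES

Let $L=\{(x,y)\in R^{n+1} : Ax=by\}$. For $\zeta\in L$, let $L_\zeta$ be the space of vectors in $L$ whose support is contained in that of $\zeta$. Fix an integer $\kappa\ge0$.

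DEFINITION 2.1. A *test of order* $\kappa$ consists of a number $\gamma$ and a vector $\zeta=(x,y)\in L$ with $\dim L_\zeta\le\kappa+1$. Its answer at level $\alpha$ is the sign of $v^Tx-\alpha y-\gamma$.

DEFINITION 2.2. A *combinatorial rule of order* $\kappa$ consists of a finite set of such tests and a deterministic function that selects an available set $J^i$ whenever one exists. The arguments of this function are $\hat x^0,\dots,\hat x^i$ and the answers to all the tests at the levels $\alpha^0,\dots,\alpha^i$. The tests and the function may depend arbitrarily on $P$ and on a given subspace $V$ containing $v$.

To see what such a rule can learn, append to the matrix $(A,-b)$ the row $(v^T,-\alpha)$ and up to $\kappa$ further fixed rows. Expand a maximal subdeterminant along the row $(v^T,-\alpha)$. The result is $(v^T,-\alpha)\zeta$, where $\zeta$ either is zero or spans the kernel of the other rows on the chosen columns. Thus $\dim L_\zeta\le\kappa+1$, and the sign of the subdeterminant is the answer to a test. The constant $\gamma$ accommodates the right-hand side 1 in $T(\alpha)$.

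In particular, a rule of order 0 can know the signs of all reduced costs of $v$ in all bases. It can know which basic solutions, feasible or not, lie above the current level. Hence it can know the entire family of available sets. Higher orders allow auxiliary objectives or cuts that do not depend on $v$.

DEFINITION 2.3. A *priority rule* selects the first available member of a fixed list of admissible sets.

Priority rules are combinatorial of order 0, and therefore of every order.

## 3. Theoretical Justification

### 3.1. LISTS WITH FEW RECORDS

An item in a list is a *record* if its value is strictly larger than the values of all earlier items.

LEMMA 3.1. *Suppose that each $v$ in a space of dimension $p\ge1$ assigns values in $R\cup\{+\infty\}$ to $N$ items. Suppose that all comparisons between these values are determined by the signs of $H$ linear forms in $v$, where $2H+1\le(N+1)^2$. Then some ordering of the items has at most $3p\log(N+1)/\log(p+1)$ records for every $v$.*

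*Proof.* The largest number $\Phi(H,p)$ of sign patterns of $H$ forms satisfies $\Phi(H,p)\le\Phi(H-1,p)+2\Phi(H-1,p-1)$. By induction it is at most $(2H+1)^p\le(N+1)^{2p}$.

For each pattern fix a strict ranking of the items that refines their comparisons. Breaking ties does not destroy records. In a uniformly random ordering, the events that position $l$ holds a record of a given strict ranking are independent and have probabilities $1/l$ (Rényi (1962)). The number $Z$ of records therefore satisfies

$$\mathbb E\,(p+1)^Z=\prod_{l=1}^N\Big(1+\frac pl\Big)\le\prod_{l=1}^N\Big(1+\frac1l\Big)^p=(N+1)^p.$$

Summing over the patterns, we find an ordering in which $(p+1)^Z\le(N+1)^{3p}$ for all of them. □

### 3.2. A RANKING GAME

Consider an unknown function $f$ from a known family of functions on a finite set $S$. A player queries an element of $S$ and is told how its value compares with the value of *every* other element. The player's goal is to query a maximizer. We now define a family on which this takes many queries.

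Let $r=2^\rho\ge2$, $h\ge1$ and $\varepsilon=10^{-r}$. A *block* consists of between $0$ and $r-1$ zeros followed by one of the digits 1 and 3. Let $W$ be the set of words made of $h$ blocks. Then $|W|=(2r)^h$, and no word of $W$ is a proper prefix of another. For a word $\omega$ of length $|\omega|$, put $t(\omega)=\sum_{\ell}\omega_\ell\varepsilon^\ell$.

Let $S=\{0,\dots,r-1\}\times W$. For $c=(c_0,\dots,c_{r-1})\in W^r$, define

$$f_c(j,\omega)=-100^{-j}\Big[\big(t(\omega)-t(c_j)\big)^2+\varepsilon^{2|c_j|+2}\Big].\tag{1}$$

Thus $S$ consists of $r$ copies of $W$, and copy $j$ has its peak at $c_j$. Let $\varphi(j,\omega)\in R^{3r}$ have $(1,t(\omega),t(\omega)^2)$ in the triple of coordinates indexed by $j$, and zeros elsewhere. Expanding (1) shows that $f_c=\bar f_c\circ\varphi$ for a linear function $\bar f_c$ on $R^{3r}$.

If $\omega\ne c_j$, the *depth* $\ell$ of $(j,\omega)$ is the first position at which $\omega$ and $c_j$ differ, and $\Delta\in\{1,2,3\}$ is the absolute difference of their digits there. If $\omega=c_j$, put $\ell=|c_j|+1$ and $\Delta=1$.

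The next lemma says that a shallow query reveals nothing about later digits.

LEMMA 3.2. *Each $f_c$ is injective, and elements of greater depth have greater value. The answer to a query of depth at most $\ell$ is determined by the first $\ell$ digits of the words $c_0,\dots,c_{r-1}$, shorter words being taken in full.*

*Proof.* Let $(j,\omega)$ have depth $\ell'$. If $\omega\ne c_j$, then $|t(\omega)-t(c_j)|$ differs from $\Delta\varepsilon^{\ell'}$ by at most $3\varepsilon^{\ell'+1}/(1-\varepsilon)\le\varepsilon^{\ell'}/33$. The same estimate shows that $t$ is injective on $W$. Moreover $\varepsilon^{|c_j|+1}\le\varepsilon^{\ell'}/100$. Therefore

$$\sqrt{-f_c(j,\omega)}\in10^{-(r\ell'+j)}\Big[\Delta-\tfrac1{20},\ \Delta+\tfrac1{20}\Big].\tag{2}$$

This also holds when $\omega=c_j$. The intervals in (2) are disjoint for different triples $(\ell',j,\Delta)$, and greater depth gives a lower interval. So elements with different triples are strictly compared by their triples alone.

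Now take distinct elements $(j,\omega)$ and $(j,\omega')$ with the same triple. Neither word is $c_j$. The three distances between the digits $0,1,3$ are distinct, so $\omega$ and $\omega'$ have the same digit at position $\ell'$. Hence $t(\omega)$ and $t(\omega')$ lie on the same side of $t(c_j)$, and digit $\ell'$ of $c_j$ determines that side. It therefore determines which of the two elements has the strictly larger value.

Finally, the first $\ell$ digits of the words $c_j$ determine which elements have depth at most $\ell$, together with their triples and sides. All other elements have larger values than these. □

THEOREM 3.1. *For every deterministic player there is a $c\in W^r$ on which the player needs at least $rh/2$ queries.*

*Proof.* We maintain a prefix of each $c_j$, initially empty. A prefix is *open* while it has fewer than $h$ nonzero digits. Before query number $\ell$, open prefixes have length $\ell-1$ and the others have length at most $\ell-1$. If that query is $(j,\omega)$, we act as follows.

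- If prefix $j$ is open, append to it a nonzero digit different from $\omega_\ell$. If $|\omega|<\ell$, append 1.
- Append 0 to every other open prefix, unless it already ends in $r-1$ zeros. In that case append 1.

Every prefix remains extendable to a word of $W$.

For every completion $c$ of the new prefixes, the query has depth at most $\ell$. Indeed, if prefix $j$ was not open, the depth is at most $|c_j|+1\le\ell$. If it was open, then either $\omega$ differs from $c_j$ at position $\ell$, or $|\omega|<\ell\le|c_j|$ and they differ earlier. By Lemma 3.2 all completions give the same answer, and we return it.

After $\ell$ queries, the first instruction has produced at most $\ell$ nonzero digits. The second has produced at most $\ell/r$ in each prefix, because each of them ends a block of length $r$. The total is at most $2\ell$.

If $2\ell<rh$, some prefix $j$ is therefore still open. For any completion, $(j,c_j)$ has depth greater than $\ell$, so it is better than all $\ell$ queried elements. □

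Together, the two results settle a geometric question of independent interest.

COROLLARY 3.1. *Let $p\ge6$ and $N\ge p^2$. Every set of at most $N$ points in $R^p$ can be ordered so that every linear function has $O(p\log N/\log p)$ records. For some such set, every ordering gives some linear function $\Omega(p\log N/\log p)$ records.*

*Proof.* For the first claim, apply Lemma 3.1 with the forms given by the differences of the points. For the second, take $\varphi(S)$, where $r$ is the largest power of two with $3r\le p$ and $h=\lfloor\log(N/r)/\log(2r)\rfloor\ge1$. An ordering defines a player who queries its first element and then, repeatedly, the first element better than the last query. These queries are exactly the records, so Theorem 3.1 applies. □

### 3.3. AN EXAMPLE

Take $r=4$ and $h=2$. The proof of Theorem 3.1 may unfold as follows.

| $\ell$ | Query | Prefix 0 | Prefix 1 | Prefix 2 | Prefix 3 |
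|---|---|---|---|---|---|
| 1 | (0, 11) | 3 | 0 | 0 | 0 |
| 2 | (1, 011) | 30 | 03 | 00 | 00 |
| 3 | (0, 301) | 303 | 030 | 000 | 000 |
| 4 | (0, 303) | 303 | 0300 | 0001 | 0001 |

The fourth query reaches the peak of copy 0. By then the other words are known to be longer, so their peaks are higher. Zeros let the copies that are not queried wait cheaply, since a block of length up to $r$ is described by only $1+\log r$ bits.

## 4. The Bicriteria Problem

We now realize the game in the efficient set of a problem with $O(h\log r+r)$ variables, for fixed $\kappa$. The construction must also ensure that tests reveal no more than the answers in the game.

### 4.1. STATEMENT OF THE PROBLEM

A *switching program* on the input $\beta\in\{0,1\}^d$ computes real *gates* $w_1,\dots,w_G$ in order. Gate $g$ has a controlling bit $i(g)$ and two affine functions $\psi_g^0,\psi_g^1$ of the earlier gates. Its value is $w_g=\psi_g^\nu(w_1,\dots,w_{g-1})$, where $\nu=\beta_{i(g)}$.

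LEMMA 4.1. *Let $d=\rho+h(\rho+1)$. The set $S$ can be identified with $\{0,1\}^d$ in such a way that the coordinates of $\varphi$ are among the gates of a switching program with $G\le2d+6r$.*

*Proof.* Use $\rho$ bits for $j$. For each block, use one bit for its nonzero digit and $\rho$ bits for its number of zeros.

Build $\omega$ from right to left, keeping the pair $(t,q)$ with $q=t^2$, initially $(0,0)$. Prepending a digit $\chi$ replaces the pair by $(\varepsilon(\chi+t),\ \varepsilon^2(\chi^2+2\chi t+q))$. Prepending $2^l$ zeros replaces it by $(\varepsilon^{2^l}t,\ \varepsilon^{2^{l+1}}q)$. Both maps are affine, so each bit costs two gates.

Then send $(1,t,q)$ down a complete binary tree of height $\rho$. Each node other than the root receives its parent's triple or zero, according to one bit of $j$. This takes $3(2r-2)$ gates, and the leaves hold $\varphi$. □

Introduce free variables $z_1,\dots,z_d$ and $w_1,\dots,w_G$, and a homogenizing variable $y$. Put $z_0=0$, and let $\psi_g^\nu(w;y)$ denote $\psi_g^\nu$ with its constant term multiplied by $y$. For a constant $M$, define the linear forms

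$$\sigma_i^0=z_i-\frac{z_{i-1}}3,\qquad \sigma_i^1=y-z_i-\frac{z_{i-1}}3,\qquad \tau_g^\nu=w_g-\psi_g^\nu(w;y)+M\sigma_{i(g)}^\nu\quad(\nu=0,1).\tag{3}$$

We single out the following $d+3G$ *pairs* of forms:

$$(\sigma_i^0,\sigma_i^1),\qquad(\tau_g^0,\tau_g^1),\qquad(\sigma_{i(g)}^1,\tau_g^0),\qquad(\sigma_{i(g)}^0,\tau_g^1).\tag{4}$$

For each pair $(a,a')$, introduce $\kappa+2$ free *penalty variables* $\pi_l$, each with the two forms

$$\pi_l+a,\qquad\pi_l+a'.\tag{5}$$

The last form is $Uy$ minus the sum of all the forms in (3) and (5), where $U$ is a constant.

Let $x$ be the vector of all these forms. Its length is

$$n_0=2d+2G+2(\kappa+2)(d+3G)+1\le43(\kappa+2)(d+r).\tag{6}$$

Since $y=\sigma_1^0+\sigma_1^1$ and the system is triangular, $y,z,w,\pi$ are linear functions of $x$. The vectors $x$ obtained with $y=1$ form an affine space, which we write as $\{x : Ax=b\}$. Then $L$ consists exactly of the vectors $(x,y)$ obtained from all choices of $(y,z,w,\pi)$. The feasible set $X$ is bounded, because the coordinates of its points sum to $U$.

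For $\beta\in\{0,1\}^d$, define the *Boolean point* $x(\beta)$ as follows. Take $y=1$, let $z(\beta)$ solve $\sigma_i^{\beta_i}=0$ for all $i$, let $w(\beta)$ be the gate values on input $\beta$, and take $\pi=0$.

By induction $0\le z_i(\beta)\le1$, so $\sigma_i^{1-\beta_i}=1-2z_{i-1}/3\ge1/3$. Also $\tau_g^\nu=0$ for $\nu=\beta_{i(g)}$. We can therefore fix $M$, and then $U$, so large that all Boolean points lie in $X$. At a Boolean point, every pair has minimum zero.

Finally, list the variables $w_1,\dots,w_G$, followed by all the penalty variables, as $\xi_1,\xi_2,\dots$. The two criteria of $P$ are

$$C_1x=z_d,\qquad C_2x=-z_d-\sum_{i=1}^d9^{i-d}\sigma_i^0-\sum_l\eta^l\xi_l,$$

where $\eta>0$ is fixed in the proof of Proposition 4.1.

### 4.2. PROPERTIES OF THE PROBLEM

We begin with an auxiliary property that needs no sign conditions.

LEMMA 4.2. *If $(x,y)\in L$ has $\pi=0$ and a zero in every pair, then $x=y\,x(\beta)$ for some $\beta$.*

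*Proof.* Choose $\beta$ with $\sigma_i^{\beta_i}=0$ for all $i$. Then $z=y\,z(\beta)$.

If $y\ne0$, then $\sigma_i^{1-\beta_i}\ne0$ for all $i$. The last two kinds of pairs in (4) give $\tau_g^\nu=0$ for $\nu=\beta_{i(g)}$, and so $w=y\,w(\beta)$ by induction on $g$.

If $y=0$, all the forms $\sigma$ vanish. The pair $(\tau_g^0,\tau_g^1)$ gives $w_g=\psi_g^\nu(w;0)$ for some $\nu$, and so $w=0$ by induction. □

PROPOSITION 4.1. *For sufficiently small $\eta$, the following hold.*

(a) *Every Boolean point is an efficient extreme point, and $x(0)$ is the unique maximizer of $e^TCx$ over $X$.*

(b) *No efficient face contains three Boolean points.*

(c) *Every efficient point has $\pi\le0$, and it is Boolean if $\pi=0$.*

*Proof.* (a) On $X$ we have $\sigma_i^0\sigma_i^1=\sigma_i^0-z_i^2+z_{i-1}^2/9$. Summing with weights $9^{i-d}$ gives

$$\sum_i9^{i-d}\sigma_i^0=z_d^2+\sum_i9^{i-d}\sigma_i^0\sigma_i^1.$$

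Fix $\beta$ and let $\theta=z_d(\beta)\ge0$. Then

$$(2\theta+1)C_1x+C_2x=\Big[\theta^2-(z_d-\theta)^2-\sum_i9^{i-d}\sigma_i^0\sigma_i^1\Big]-\sum_l\eta^l\xi_l.\tag{7}$$

The number $z_d(\beta)$ determines $\beta$. Indeed, $z_i\le1/3$ when $\beta_i=0$ and $z_i\ge2/3$ when $\beta_i=1$, and $z_{i-1}$ is then recovered from $z_i$. Hence the bracket in (7), which is linear on $X$, attains its maximum exactly where $z=z(\beta)$.

Among those points, minimize $\xi_1,\xi_2,\dots$ successively. Once the earlier gates have their values in $w(\beta)$, the constraint $\tau_g^\nu\ge0$ with $\nu=\beta_{i(g)}$ reads $w_g\ge w_g(\beta)$. After the gates are fixed, the constraints (5) give $\pi_l\ge0$. So $x(\beta)$ is the unique lexicographic optimum, and in particular an extreme point.

Since $X$ is a polytope, $x(\beta)$ is the unique maximizer of (7) for all small $\eta$. One $\eta$ serves the finitely many $\beta$. The weights in (7) are positive, so $x(\beta)$ is efficient. For $\beta=0$ they are $(1,1)$.

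(b) By Proposition 2.1, the image of an efficient face under $C$ lies on a line. Of three points with collinear images, the middle one cannot be the unique maximizer of a weighted sum of the criteria. But we have just shown that each Boolean point is such a maximizer.

(c) Let $\pi_l$ belong to the pair $(a,a')$. If $\pi_l>-\min\{a,a'\}$, a small decrease of $\pi_l$ preserves feasibility and $C_1x$, and increases $C_2x$. At an efficient point, therefore, $\pi_l=-\min\{a,a'\}\le0$. If $\pi=0$, Lemma 4.2 applies. □

The next result is the reason for taking $\kappa+2$ copies of each penalty variable.

PROPOSITION 4.2. *If $\zeta=(x,y)\in L$ satisfies $\dim L_\zeta\le\kappa+1$ and $\pi=0$, then $x=y\,x(\beta)$ for some $\beta$.*

*Proof.* Suppose that both members of some pair are nonzero at $\zeta$. Then all the forms (5) of that pair are nonzero at $\zeta$.

Consider the vectors of $L$ in which the $\kappa+2$ penalty variables of this pair sum to zero, while $y$, $z$, $w$ and the other penalty variables vanish. They form a space of dimension $\kappa+1$. On this space only the forms (5) of the pair can be nonzero, so it lies in $L_\zeta$. It does not contain $\zeta$. Thus $\dim L_\zeta\ge\kappa+2$, a contradiction.

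So every pair contains a zero, and Lemma 4.2 applies. □

It remains to define the space of objectives. There are finitely many subspaces $L_\zeta$ of dimension at most $\kappa+1$, and their projections on the $\pi$ coordinates also have dimension at most $\kappa+1$. For vectors $K_0,\dots,K_\kappa$ outside a proper algebraic set, the map $\pi\mapsto(K_0^T\pi,\dots,K_\kappa^T\pi)$ is injective on each of these projections. Fix such vectors with all entries positive.

Let $V$ be spanned by the functions $K_0^T\pi,\dots,K_\kappa^T\pi$ and the $3r$ gates that hold $\varphi$, all regarded as linear functions of $x$. Then $\dim V\le3r+\kappa+1$. Notice that neither $P$ nor $V$ depends on a rule.

## 5. The Number of Iterations

We first give the upper bound.

THEOREM 5.1. *Let $P$ be any problem with $E^P\ne\varnothing$, and let $N$ be the total number of its efficient extreme points and unbounded efficient edges. For every subspace $V$ of dimension $p\ge1$, there is a priority rule with which EFC takes at most*

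$$1+\frac{3p\log(N+1)}{\log(p+1)}\le1+\frac{3p(n+1)}{\log(p+1)}$$

*iterations, for every $v\in V$ and every efficient initial solution.*

*Proof.* For each of the $N$ points and edges, choose an admissible set whose face contains it. Regard these sets as $N$ items, and give $J$ the value $\sup\{v^Tx : x\in F(J)\}$.

On a nonempty face, $v^Tx$ either increases along an unbounded edge or attains its maximum at an extreme point. This has two consequences. First, if any set is available, then one of the $N$ items is. Second, all comparisons between the items' values are determined by the signs of $v$ on the differences of efficient extreme points and on the directions of unbounded efficient edges. The number $H$ of these forms satisfies $2H+1\le(N+1)^2$. Order the items by Lemma 3.1.

The item selected in iteration $i$ has value greater than $\alpha^i$, while all its predecessors have value at most $\alpha^i$. So it is a record. It is never selected again, and at most one iteration makes no selection. Finally $N\le2^n$, because $X$ has at most $2^n$ nonempty faces. □

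We can now prove the main result.

THEOREM 5.2. *For each $\kappa\ge0$ there is a constant $a_\kappa>0$ such that the following holds for all sufficiently large $n$ and all $p$ with $\kappa+7\le p\le n$. There are a bicriteria problem $P$, with a bounded feasible set and at most $n$ variables, and a subspace $V$ of dimension at most $p$, with this property. For every deterministic combinatorial rule of order $\kappa$, there is a $v\in V$ on which EFC, started at the maximizer of $e^TCx$, takes at least*

$$a_\kappa\,\frac{pn}{\log p}$$

*iterations.*

*Proof.* Take $P$ and $V$ from Section 4, and fix a rule. We show that some $v\in V$ forces more than $rh/4$ iterations, and then choose $r$ and $h$.

*The objectives.* The rule has finitely many tests. By the choice of $K_0,\dots,K_\kappa$, some positive combination $K$ of them satisfies $K^T\pi\ne0$ for every test with $\pi\ne0$. Write $\varphi(x)$ for the vector of the $3r$ output gates. For $c\in W^r$, define $v_c\in V$ by

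$$v_c^Tx=\delta'\big(K^T\pi+\delta\,\bar f_c(\varphi(x))\big),\qquad\delta,\delta'>0.$$

Then $v_c^Tx(\beta)=\delta'\delta f_c(\beta)$. If the incumbent is $x(\beta)$, the test $((x,y),\gamma)$ returns the sign of

$$\delta'\Big(K^T\pi+\delta\big[\bar f_c(\varphi(x))-y f_c(\beta)\big]\Big)-\gamma.\tag{8}$$

There are finitely many $c$, $\beta$, tests and extreme points. We can therefore choose $\delta$, and then $\delta'$, so small that the following hold for all $c$ and $\beta$.

(i) Every efficient extreme point that is not Boolean has a smaller value than every Boolean point. This is possible because $K^T\pi<0$ at such a point, by Proposition 4.1(c).

(ii) For a test with $\gamma=0$ and $\pi\ne0$, expression (8) has the sign of $K^T\pi$.

(iii) For a test with $\gamma\ne0$, expression (8) has the sign of $-\gamma$.

The answers in (ii) and (iii) do not depend on $c$. Any remaining test has $\gamma=0$ and $\pi=0$. By Proposition 4.2 it has $x=y\,x(\beta')$ for some $\beta'$, and its answer is the sign of $y\,(f_c(\beta')-f_c(\beta))$. Consequently, the answer to the query $\beta$ in the ranking game determines the answers to all the tests when the incumbent is $x(\beta)$.

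*The simulation.* We describe a deterministic player who reproduces the run of *EFC* on $v_c$ without knowing $c$. The player first queries $0\in\{0,1\}^d$, since $\hat x^0=x(0)$ by Proposition 4.1(a).

Suppose that the incumbents so far are Boolean and have been queried, and that the last one is not optimal. The player knows all the arguments of the rule, and so can compute $J^i$. The face $F(J^i)$ is efficient and contains a point better than a Boolean point. By (i), its optimal extreme points are Boolean. By Proposition 4.1(b), it has at most two Boolean points. The player queries them. Since $f_c$ is injective, this identifies $\hat x^{i+1}$, and the simulation continues.

If *EFC* takes $I$ iterations, its last incumbent is optimal for $Q$ and thus maximizes $f_c$. The player has queried it within $1+2(I-1)$ queries. By Theorem 3.1, some $c$ gives $2I-1\ge rh/2$. Hence $I>rh/4$.

*The parameters.* Put $D=n/(86(\kappa+2))$. Let $r=2^\rho$ be the largest power of two not exceeding $\min\{D,(p-\kappa-1)/3\}$, and let $h=\lfloor D/(\rho+1)\rfloor-1$. Then $d\le D$ and $r\le D$, so $n_0\le n$ by (6). Also $\dim V\le p$.

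For large $n$ we have $r\ge2$ and $h\ge D/(2(\rho+1))\ge1$. Moreover $\rho+1\le\log p$, and $r$ is at least $p$ times a positive constant depending only on $\kappa$. Therefore $rh/4\ge a_\kappa pn/\log p$. □

Taking $p=n$ in Theorem 5.2, and the whole space in Theorem 5.1, gives the following.

COROLLARY 5.1. *Fix $\kappa$. Over all problems with at most $n$ variables, all objectives and all initial solutions, the best worst-case number of iterations attainable by deterministic combinatorial rules of order $\kappa$ is $\Theta(n^2/\log n)$. The same holds for bicriteria problems with bounded feasible sets.*

In three of the four experimental cases of Jorge (2005), $v$ is a linear combination of the criteria. Under that assumption the number of criteria does matter.

COROLLARY 5.2. *Fix $\kappa$, and let $n$ be sufficiently large and $\kappa+10\le k\le n$. For problems with $k$ criteria and $v$ in the row space of $C$, the quantity in Corollary 5.1 is $\Theta(kn/\log k)$.*

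*Proof.* The upper bound is Theorem 5.1 applied to the row space.

For the lower bound, apply Theorem 5.2 with $p=k-3$. Let $v_1,\dots,v_p$ span $V$, and put $v_0=-(v_1+\dots+v_p)$. For a small $\vartheta>0$, add the $p+1$ criteria $C_1+C_2+\vartheta v_l^T$, $l=0,\dots,p$. The new problem has $k$ criteria, and its row space contains $V$. The sum of its criteria is a positive multiple of $C_1+C_2$, so the initial solution is unchanged.

The efficient set is also unchanged. Suppose that $x'$ dominates some $x\in E^P$ in the new problem. Then $C_1$ and $C_2$ agree at the two points, so $v_l^T(x'-x)\ge0$ for all $l$. These numbers sum to zero, so they all vanish, a contradiction. Conversely, in each face that is not efficient for $P$, fix a dominated point and a point of $X$ that dominates it. For small $\vartheta$ these finitely many dominations persist, so no such face becomes efficient. Since an efficient set is the union of its efficient faces, the two efficient sets coincide.

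The argument for Theorem 5.2 depends on the criteria only through the efficient set and the initial solution. It therefore applies to the new problem. □

## 6. Conclusions

Among deterministic combinatorial rules, the best worst-case guarantee for the bilinear algorithm has order $n^2/\log n$. A fixed list attains it. Memory, adaptivity and knowledge of all the improving faces can improve it by at most a constant factor. Thus no rule of this class guarantees a bounded number of iterations, or even a number linear in $n$, already for two criteria.

Determinism is essential. A random ordering of $N$ items has at most $1+\ln N$ records in expectation, so a random list needs $O(n)$ expected iterations for each fixed $v$. Theorem 5.2 shows that a deterministic combinatorial rule must lose a factor of order $n/\log n$ against this classical estimate.

Our results count iterations and do not bound the cost of each one. The hard objectives involve numbers of very different magnitudes, so they do not conflict with the behavior observed on small random problems. It remains open whether a nearly quadratic lower bound holds for a natural class of solvers that use $v$ numerically, and whether a list as good as that of Theorem 5.1 can be described explicitly.
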